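\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\phi}{\varphi}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\LI}{\mathrm{LI}}
\newcommand{\LC}[1]{\mathrm{LC}^{\mathrm{nc}}_{#1}}
\newcommand{\causes}{\rightsquigarrow}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wbox}{\hfill$\square$}

\title{The Depth of Nested Causal Statements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A causal relationship can itself have causes, and statements about such
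causes arise in describing authorisation and delegation. Soloviev and
Halpern showed that, in the Halpern-Pearl framework, non-circular nested
causal statements can separate two models that agree on all non-circular
unnested ones. We prove that \emph{every} additional level of nesting
increases expressive power, even when all variables are binary. We also
determine how many levels are needed for models with $n$ endogenous
variables. The answer is $\Theta(\log n)$ if the variables are binary, and
exactly $n-1$ if they have three or more values. In the binary case,
non-circular statements of logarithmic depth express everything that can be
said about interventions. If even one variable has a third value, no amount
of nesting achieves this.
\end{abstract}

\section{Introduction}

An explanation often invites a second question. Told that a clerk's request
caused a file to be released, we may ask why the request had that effect.
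Perhaps a supervisor had approved it. We may then ask why the approval
mattered, and learn that a director had delegated the decision. Each answer
names a cause of the causal relationship described in the previous one. Can
the later answers convey anything that could not have been conveyed by a
combination of statements like the earlier ones?

Soloviev and Halpern \cite{SH21} introduced a language in which this question
can be asked. They applied the Halpern-Pearl (HP) definition of causality
\cite{HP05,Hal15,Hal16} to effects that are themselves causal statements, and
used the result to describe security properties such as robust
declassification \cite{ZM01}. Their main theorem concerns \emph{non-circular}
statements, in which a cause never shares a variable with its effect. It
exhibits two ways of wiring a lamp to two switches that agree on all such
statements of depth one, but can be told apart by nesting. They also observe
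that circular statements separate models without any nesting, so it is for
non-circular statements that depth is of interest.

Other work has studied nested counterfactuals in causal models
\cite{Briggs12}, extended the HP definition to richer causes and effects
\cite{HPass25}, and defined actual causes in terms of counterfactual
conditionals \cite{ALLR25}. There are also strict hierarchies of
observational, interventional and counterfactual languages \cite{II20}. These
results do not compare different depths of the cause operator. To our
knowledge, the two-switch example is the only previous result that does. It
leaves open whether a third level adds anything to the second, and whether
non-circular statements can describe a model completely.

We answer both questions. For every $k\geq1$, there are two ways of wiring a
lamp to binary switches that agree on all non-circular statements of depth
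$k$ and disagree on one of depth $k+1$ (Theorem~\ref{thm:hierarchy}). The
case $k=1$ is the theorem of Soloviev and Halpern. (The separating formula in
their proof needs a correction, which we give in Remark~\ref{rem:witness}.)

Our examples have exponentially many switches, and this is unavoidable. Let
$d_r(n)$ be the depth beyond which nesting adds nothing for models with $n$
endogenous variables, each with $r$ values. We show that, for $n\geq3$,
\[
\lfloor\log_{1+\sqrt2}n\rfloor\;\leq\;d_2(n)\;\leq\;\lceil\log_2(n-2)\rceil+2 .
\]
At the upper bound, non-circular statements determine all the structural
equations in the given context, whatever the acyclic dependency graph
(Theorem~\ref{thm:binary}). For every $r\geq3$, on the other hand,
$d_r(n)=n-1$, which is the greatest depth that non-circularity permits
(Theorem~\ref{thm:ternary}).

The logarithm has a simple source. Suppose that two lamps behave differently
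only when every switch is thrown. Throwing some of the switches leaves a
smaller pair of lamps. A non-circular statement can say that some
intervention on those switches produces a given smaller lamp, but it cannot
say which intervention. The difference therefore stays hidden if other
interventions produce copies of both smaller lamps. When binary switches are
divided into two halves, this cannot happen for both halves, so each level of
nesting can halve the problem. Conversely, a wiring based on a Sturmian word
supplies enough copies that each level gains only a constant factor.

\section{Review of the HP framework}

A \emph{causal model} $M$ has finite sets of exogenous and endogenous
variables, a finite range $\R(Z)$ for each variable $Z$, and a structural
equation giving each endogenous variable as a function of the other
variables. We assume that the dependencies are acyclic. A \emph{context}
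$\vec u$ gives values to the exogenous variables. Formulae are evaluated in a
fixed context, so we substitute it into the equations once and for all.

\begin{definition}
A \emph{setting} on a set $\V$ of endogenous variables is a family
$N=(F_Z)_{Z\in\V}$ of functions
$F_Z:\prod_{Z'\in\V\setminus\{Z\}}\R(Z')\to\R(Z)$ whose dependencies are
acyclic. The unique solution of the equations gives the \emph{actual values}
of the variables. The setting is \emph{binary} if every range is $\{0,1\}$.
\wbox
\end{definition}

Each pair $(M,\vec u)$ gives a setting, and each setting comes from a model
with just one context. Our separations are therefore also separations between
models.

The setting $N[\vec X\gets\vec x]$ is obtained by replacing the equations of
$\vec X$ with the constants $\vec x$. The language $\LI$ is generated from
atoms $Z=z$, with $Z\in\V$, by Boolean connectives and operators
$[\vec X\gets\vec x]$. Atoms refer to actual values, and
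$N\vDash[\vec X\gets\vec x]\phi$ means $N[\vec X\gets\vec x]\vDash\phi$.
Intervening on all variables but one reveals an entry of the remaining
equation. Thus $\LI$ separates any two distinct settings with the same
variables and ranges.

We use the modified HP definition \cite{Hal15}. It helps to have a name for
the settings that it inspects.

\begin{definition}\label{def:cause}
Let $\vec X\subseteq\V$, possibly empty. An \emph{$\vec X$-variant} of $N$ is
a setting $N[\vec X\gets\vec x',\vec W\gets\vec w^*]$, where
$\vec x'\in\R(\vec X)$, $\vec W\subseteq\V\setminus\vec X$, and $\vec w^*$
lists the actual values of $\vec W$ in $N$. We say that the variables in
$\vec W$ are \emph{frozen}. We have $N\vDash(\vec X=\vec x)\causes\phi$, read
``$\vec X=\vec x$ is a cause of $\phi$'', if the following hold.
\begin{description}
\item[AC1.] $N$ satisfies $\vec X=\vec x$ and $\phi$.
\item[AC2.] Some $\vec X$-variant of $N$ falsifies $\phi$.
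\item[AC3.] For each $\vec X'\subsetneq\vec X$, all $\vec X'$-variants of $N$
satisfy $\phi$. \wbox
\end{description}
\end{definition}

\begin{example}\label{ex:lamp}
A \emph{lamp setting} $L_f$ has a set $S$ of \emph{switches} and one further
variable $Y$, the \emph{lamp}. Each switch has the constant equation $0$, and
the lamp has the equation $Y=f(S)$. A switch is \emph{at rest} when it has
value $0$, and \emph{thrown} otherwise. If ``on'' is written as $0$ and
``off'' as $1$, the two models of \cite[Theorem~3.3]{SH21} are the lamp
settings with $Y=X_1\vee X_2$ and $Y=X_1\oplus X_2$.
\wbox
\end{example}

\section{A hierarchy of nested causal statements}

As in \cite{SH21}, we apply Definition~\ref{def:cause} recursively.

\begin{definition}
The language $\LC{\infty}$ of \emph{non-circular} formulae contains the atoms
and is closed under negation and conjunction. If it contains $\phi$, it also
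contains $(\vec X=\vec x)\causes\phi$ for every nonempty set $\vec X$ of
variables that do not occur in $\phi$. The \emph{depth} of a formula is the
greatest number of nested occurrences of $\causes$ in it, and $\LC{k}$
consists of the formulae of depth at most $k$. We write $N\equiv_kN'$ if $N$
and $N'$ agree on $\LC{k}$.
\wbox
\end{definition}

Soloviev and Halpern also consider empty causes of simple effects. Such
statements are always false, so omitting them does not weaken $\LC1$.
Quantification over values, which they use to treat variables as causes,
abbreviates a finite disjunction and does not affect depth.

To generalise Example~\ref{ex:lamp}, define binary words by
\[
s_0=1,\qquad s_1=10,\qquad s_{j+1}=s_js_js_{j-1}.
\]
Each is a prefix of the next, so they determine an infinite word
$h_1h_2h_3\cdots=101011010110\cdots$. Their lengths $q_j=1,2,5,12,29,\ldots$
are the Pell numbers. Put $\rho=1+\sqrt2$. Since $\rho^2=2\rho+1$, induction
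gives $q_j\leq\rho^j$.

For $t\geq0$ and $b\in\{0,1\}$, let $A_t^b$ be the binary lamp setting with
$t$ switches and
\[
Y=\begin{cases}
h_z&\text{if exactly $z\geq1$ switches are at rest,}\\
b&\text{if all switches are thrown.}
\end{cases}
\]
The settings $A_t^0$ and $A_t^1$ differ in a single entry of a single
equation. For $t=2$ they are the two models of Soloviev and Halpern.

\begin{theorem}\label{thm:hierarchy}
For every $k\geq1$, there is a $t$ with $2^{k-1}<t<\rho^{k+1}$ such that
\[
A_t^0\vDash\phi\ \text{ iff }\ A_t^1\vDash\phi\qquad\text{for all }\phi\in\LC{k},
\]
while some $\psi\in\LC{k+1}$ is true in $A_t^1$ and false in $A_t^0$.
\end{theorem}

We first show that the two settings agree when $t$ is large, and then
construct formulae that separate them. Both arguments require us to discard
variables that a formula does not mention. Call $H\subseteq\V$ \emph{closed}
in $N$ if the equations of the variables in $H$ depend only on variables in
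$H$. In that case, $N/H$ denotes the setting on $\V\setminus H$ obtained by
substituting the actual values of $H$ into the other equations.

\begin{lemma}\label{lem:local}
If $H$ is closed in $N$ and $\phi\in\LC{\infty}$ mentions no variable of $H$,
then $N\vDash\phi$ iff $N/H\vDash\phi$.
\end{lemma}

\begin{proof}
We use induction on $\phi$, for all $N$ at once. Variables outside $H$ have
the same actual values in $N$ and $N/H$, which settles atoms. Boolean
connectives are immediate. Now let $\vec X'$ be disjoint from $H$, and let
$K$ be an $\vec X'$-variant of $N$. Each equation of $H$ is either unchanged
in $K$ or replaced by its actual value. Hence $H$ is closed in $K$ and has
the same actual values as before. It follows that $K\mapsto K/H$ maps the
$\vec X'$-variants of $N$ onto those of $N/H$. Applying the induction
hypothesis to the effect of a causal statement, in $N$ and in these variants,
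shows that each of AC1--3 holds in $N$ iff it holds in $N/H$.
\end{proof}

For a lamp setting $L_f$, a set $C\subseteq S$ and an assignment
$a\in\R(C)$, let $f_a$ be the function of $S\setminus C$ obtained by
substituting $a$. We call the settings $L_{f_a}$ the
\emph{$C$-restrictions} of $L_f$. The lamp setting with the constant function
$c$ is said to be \emph{stuck at $c$}. Freezing a switch changes nothing,
which gives the following description of variants.

\begin{itemize}
\item[$(*)$] Let $\vec X\subseteq C\subseteq S$, and let $K$ be an
$\vec X$-variant of $L_f$. Then $C$ is closed in $K$. If the lamp is frozen,
$K/C$ is stuck at $f(\zero)$. Otherwise $K/C$ is a $C$-restriction of $L_f$.
When $\vec X=C$, all of these possibilities occur.
\end{itemize}

The next lemma is a back-and-forth criterion of the kind familiar from modal
logic \cite{HM85}.

\begin{lemma}\label{lem:transfer}
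Let $k\geq1$. Suppose that for every $C\subseteq S$, including
$C=\varnothing$, the $C$-restrictions of $L_f$ and those of $L_g$ represent
the same set of $\equiv_{k-1}$-classes. Then $L_f\equiv_kL_g$.
\end{lemma}

\begin{proof}
Taking $C=\varnothing$ gives $L_f\equiv_{k-1}L_g$, and in particular
$f(\zero)=g(\zero)$. It suffices to consider a non-circular statement
$(\vec X=\vec x)\causes\phi$ with $\phi\in\LC{k-1}$. The two settings agree
on AC1. For AC2 and AC3, we show for each $\vec X'\subseteq\vec X$ that
$\phi$ fails in an $\vec X'$-variant of $L_f$ iff it fails in one of $L_g$.

If $Y\notin\vec X$, this follows from Lemma~\ref{lem:local}, the hypothesis,
and $(*)$ with $C=\vec X'$.

If $Y\in\vec X$, then $\phi$ does not mention $Y$. Call two settings on
$S\cup\{Y\}$ \emph{alike} if their switches have the same constant equations.
Variants of alike settings formed with the same intervention and the same
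frozen set are again alike. By induction on formulae, alike settings
therefore agree on all formulae that do not mention $Y$. In particular,
corresponding $\vec X'$-variants of $L_f$ and $L_g$ agree on $\phi$.
\end{proof}

The word $h$ was chosen because each of its prefixes soon reappears twice,
once after a $0$ and once after a $1$. Precisely, for every $k\geq1$,
\begin{equation}\label{eq:word}
h_{q_{k-1}}\neq h_{q_k},\qquad
h_{p+i}=h_i\quad\text{for }p\in\{q_{k-1},q_k\}\text{ and }1\leq i\leq q_k-2.
\end{equation}
This is a classical property of standard Sturmian words
\cite[Chapter~2]{Lothaire02}. The appendix includes a proof.

Set $\ell_0=1$ and $\ell_k=\ell_{k-1}+q_k-1$. Then $\ell_k<q_{k+1}$ for all
$k$. Indeed, $\ell_0<q_1$, and $\ell_{k-1}<q_k$ implies
$\ell_k<2q_k<q_{k+1}$.

\begin{proposition}\label{prop:lower}
If $k\geq0$ and $t\geq\ell_k$, then $A_t^0\equiv_kA_t^1$.
\end{proposition}

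\begin{proof}
We use induction on $k$. For $k=0$, the lamp has actual value $h_t$ in both
settings. For $k\geq1$, we check the hypothesis of
Lemma~\ref{lem:transfer}. Fix $C\subseteq S$ and put $m=t-|C|$.

An assignment to $C$ that leaves $p\geq1$ of its switches at rest gives the
same restriction of $A_t^0$ and $A_t^1$. Call it $B_p$. Its lamp has value
$h_{p+z}$ when $z$ of the remaining $m$ switches are at rest. The only other
assignment throws all of $C$, and gives $A_m^0$ and $A_m^1$ respectively. If
$m\geq\ell_{k-1}$, these are $\equiv_{k-1}$-equivalent by induction, as
required.

Otherwise,
\[
m\leq\ell_{k-1}-1\leq q_k-2
\qquad\text{and}\qquad
|C|\geq\ell_k-\ell_{k-1}+1=q_k.
\]
Given $b\in\{0,1\}$, use \eqref{eq:word} to choose $p\in\{q_{k-1},q_k\}$ with
$h_p=b$. As $p\leq|C|$, the restriction $B_p$ exists. As $h_{p+z}=h_z$ for
$1\leq z\leq m$, it equals $A_m^b$. Thus both $A_m^0$ and $A_m^1$ are among
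the common restrictions, and the two sets of $C$-restrictions are equal.
\end{proof}

We turn to separating formulae. For a non-circular formula $\theta$ and a
nonempty set $C$ of variables not occurring in it, put
\[
\Diamond_C\theta\;:=\;\theta\vee
\bigvee_{\varnothing\neq\vec X\subseteq C}\ \bigvee_{\vec x\in\R(\vec X)}
\bigl((\vec X=\vec x)\causes\neg\theta\bigr).
\]
This formula is non-circular, and its depth is one more than that of
$\theta$. Under the conditions below, it says that $\theta$ can be brought
about by intervening within $C$.

\begin{lemma}\label{lem:diamond}
\leavevmode
\begin{enumerate}
\item[(a)] Suppose that either $N\vDash\theta$ or no $\varnothing$-variant of
$N$ satisfies $\theta$. Then $N\vDash\Diamond_C\theta$ iff some
$\vec X$-variant with $\vec X\subseteq C$ satisfies $\theta$.
\item[(b)] If $C=\V\setminus\{Z\}$ is nonempty, then
$N\vDash\Diamond_C(Z=z)$ iff $F_Z$ takes the value $z$ on some input.
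\item[(c)] Let $\varnothing\neq C\subseteq S$, and suppose that $\theta$ is
false in the lamp setting with switches $S\setminus C$ that is stuck at
$f(\zero)$. Then $L_f\vDash\Diamond_C\theta$ iff some $C$-restriction of
$L_f$ satisfies $\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $N\vDash\theta$, both sides hold, because $N$ is a
$\varnothing$-variant of itself. Otherwise, the forward implication follows
from AC2. For the converse, take a minimal $\vec X\subseteq C$ having a
variant that satisfies $\theta$. It is nonempty by hypothesis. With $\vec x$
its actual value, AC1--3 hold for $(\vec X=\vec x)\causes\neg\theta$.

(b) Freezing alone changes no actual value, so (a) applies. In every
$\vec X$-variant with $\vec X\subseteq C$, the value of $Z$ lies in the image
of $F_Z$, whether or not $Z$ is frozen. Every value in that image is obtained
by intervening on all of $C$.

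(c) The $\varnothing$-variants of $L_f$ are $L_f$ itself and the setting
stuck at $f(\zero)$. The latter falsifies $\theta$ by
Lemma~\ref{lem:local}, so (a) applies. Now use $(*)$ and
Lemma~\ref{lem:local}.
\end{proof}

We will repeatedly use the following observation. If a setting can be
separated in $\LC{k}$ from each of finitely many others, then a single
formula of $\LC{k}$ is true in it and false in all the others: take the
conjunction of the separating formulae, negating them where necessary.

\begin{proposition}\label{prop:halve}
Let $k\geq1$. If $L_f$ and $L_g$ are distinct binary lamp settings on the
same $m\leq2^{k-1}$ switches, then $L_f\not\equiv_kL_g$.
\end{proposition}

\begin{proof}
We use induction on $m$, for all $k$ at once. If $f(\zero)\neq g(\zero)$, an
atom separates the settings. This covers $m=0$. Otherwise, let $c$ be the
common value. If $f$ and $g$ differ on an input in which some switch $Z$ is
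at rest, apply the induction hypothesis to $L_f/\{Z\}$ and $L_g/\{Z\}$, and
then Lemma~\ref{lem:local}. We may therefore assume that they differ only at
the all-ones input $\one$ and, by symmetry, that
\[
f(\one)=1-c,\qquad g(\one)=c.
\]
If $m=1$, then $g$ is constant, and $\Diamond_S(Y=1-c)$ separates the
settings by Lemma~\ref{lem:diamond}(b).

Let $m\geq2$, so that $k\geq2$. Partition $S$ into nonempty sets $C$ and $D$,
each of size at most $2^{k-2}$, and write inputs as pairs accordingly. By
induction, each binary lamp setting with switches $C$, or with switches $D$,
is singled out among such settings by a formula of $\LC{k-1}$. Suppose for a
contradiction that $L_f\equiv_kL_g$.

Let $\theta$ single out the lamp setting with function $f(\one,\cdot)$. This
function is not the constant $c$, so Lemma~\ref{lem:diamond}(c) applies to
$\theta$ in both $L_f$ and $L_g$. The formula $\Diamond_C\theta$ holds in
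$L_f$, and hence in $L_g$. Thus there is an $a\in\R(C)$ with
\[
g(a,\cdot)=f(\one,\cdot).
\]
In particular $g(a,\one)=1-c$. It follows that $a\neq\one$, and that
$g(\cdot,\one)$ is not the constant $c$. We can therefore repeat the
argument, starting from $g(\cdot,\one)$ and intervening on $D$. This gives an
$a'\in\R(D)$ with
\[
f(\cdot,a')=g(\cdot,\one).
\]
But now
\[
f(a,a')=g(a,\one)=1-c,
\qquad
g(a,a')=f(\one,a')=g(\one,\one)=c.
\]
So $f$ and $g$ differ at an input other than $\one$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hierarchy}]
Let $t$ be least such that $A_t^0\equiv_kA_t^1$. By
Propositions~\ref{prop:lower} and~\ref{prop:halve}, it exists and satisfies
\[
2^{k-1}<t\leq\ell_k<q_{k+1}\leq\rho^{k+1}.
\]
It remains to show that $A_t^0\not\equiv_{k+1}A_t^1$. If $k=1$, then
$t=\ell_1=2$, and this follows from Proposition~\ref{prop:halve}.

Let $k\geq2$, so that $t\geq3$, and fix a switch $Z$. The
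$\{Z\}$-restrictions of $A_t^b$ are $A_{t-1}^b$ and a setting $B$ that does
not depend on $b$. By the choice of $t$, we have
$A_{t-1}^0\not\equiv_kA_{t-1}^1$. Hence we can choose $b$ with
$A_{t-1}^b\not\equiv_kB$. The lamp function of $A_{t-1}^b$ takes both values,
since $t-1\geq2$ and $h_1\neq h_2$. By Lemma~\ref{lem:diamond}(b), this
setting is separated at depth one from the one stuck at $h_t$.

There is thus a $\theta\in\LC{k}$, not mentioning $Z$, that is true in
$A_{t-1}^b$ and false in $A_{t-1}^{1-b}$, in $B$, and in the setting stuck at
$h_t$. By Lemma~\ref{lem:diamond}(c), the formula $\Diamond_{\{Z\}}\theta$ is
true in $A_t^b$ and false in $A_t^{1-b}$. Take $\psi$ to be this formula or
its negation.
\end{proof}

\begin{remark}\label{rem:witness}
In our notation, the separating formula proposed in the proof of
\cite[Theorem~3.3]{SH21} is
\[
(X_1=0)\causes\bigl(\exists v.\,(X_2=0)\causes(Y=v)\bigr).
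\]
That proof does not consider freezing the lamp, which AC2 allows. Doing so
falsifies the inner statement in both models, with or without an intervention
on $X_1$. The formula is therefore false in both by AC3, and would be true in
both if AC3 ignored the empty set. The theorem itself is correct. The formula
\[
(X_1=0)\causes\neg\bigl((X_2=0)\causes(Y=1)\bigr)
\]
holds when $Y=X_1\oplus X_2$ and fails when $Y=X_1\vee X_2$.
\wbox
\end{remark}

\begin{remark}
The hierarchy does not depend on these details of the definition. All our
proofs remain valid if AC3 is restricted to nonempty subsets. The proof of
Theorem~\ref{thm:hierarchy} also remains valid if variables occurring in the
effect may not be frozen. In Lemma~\ref{lem:transfer}, freezing the lamp is
then allowed in both settings or in neither, and the witnesses used in
Lemma~\ref{lem:diamond}(b) and~(c) freeze nothing.
\wbox
\end{remark}

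\section{The full power of nesting in binary models}

Proposition~\ref{prop:halve} concerns only lamp settings. One might expect
longer chains of dependencies to require much deeper formulae. In fact, they
cost at most one more level.

\begin{definition}
Consider the settings on $n$ variables, each with range $\{0,\ldots,r-1\}$.
Let $d_r(n)$ be the least $k$ such that every formula of $\LC{\infty}$ is
equivalent, over these settings, to a formula of $\LC{k}$.
\wbox
\end{definition}

\begin{theorem}\label{thm:binary}
Let $k\geq1$ and $n\leq2^{k-1}+2$. Any two distinct binary settings on the
same $n$ variables are separated by a formula of $\LC{k+1}$, and every
formula of $\LI$ is equivalent over these settings to one of $\LC{k+1}$.
Moreover, for all $n\geq3$,
\[
\lfloor\log_\rho n\rfloor\;\leq\;d_2(n)\;\leq\;\lceil\log_2(n-2)\rceil+2.
\]
\end{theorem}

The idea is to let the outermost causal statement freeze all the variables
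except its cause and one other, leaving a lamp setting. The cause must be
chosen with some care, since AC3 fails if freezing alone has the same effect.

\begin{proof}
We first note that a binary lamp setting $L_e$ with a set $S$ of at most
$2^{k-1}$ switches is singled out among \emph{all} binary settings on
$S\cup\{Y\}$ by a formula $\chi_e\in\LC{k}$. By
Lemma~\ref{lem:diamond}(b), the depth-one formulae
\[
\neg\Diamond_{(S\cup\{Y\})\setminus\{Z\}}(Z=1),\qquad Z\in S,
\]
together say that every switch has the constant equation $0$. Conjoin them
with a formula that singles out $L_e$ among lamp settings, which exists by
Proposition~\ref{prop:halve}.

Now let $N\neq N'$ be binary settings on $\V$, with $|\V|=n$. If their actual
values differ, an atom separates them. Otherwise, rename values so that all
actual values are $0$. Order $\V$ so that each equation of $N$ depends only
on earlier variables. Let $Y$ be the first variable whose equations in $N$
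and $N'$ differ, and call these equations $f$ and $g$ respectively. Let
$X_1,\ldots,X_m$ be the variables preceding $Y$, in order. For
$0\leq j\leq m$, the set $H_j=\{X_1,\ldots,X_j\}$ is closed in both settings.

Write $f_j$ for $f$ with all variables of $H_j$ set to $0$. For $j\geq1$,
write $f_j^+$ for $f$ with $H_{j-1}$ set to $0$ and $X_j$ set to $1$. Both
are functions of $\V\setminus(H_j\cup\{Y\})$. Define $g_j$ and $g_j^+$
likewise, and write $0$ for the constant zero function.

Since $f$ depends only on $H_m$, we have $f_m=0$. Suppose that $g_m\neq0$.
Then $g_m$ has at least one argument, because $g(\zero)=0$.
Lemma~\ref{lem:diamond}(b) separates $N/H_m$ from $N'/H_m$ at depth one, and
Lemma~\ref{lem:local} shows that the same formula separates $N$ from $N'$. We
may therefore assume that $g_m=0$.

We claim that there is a $j\in\{1,\ldots,m\}$ such that
\begin{enumerate}
\item[(i)] $f_j=g_j$;
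\item[(ii)] $f$ and $g$ differ on some input with $X_j=1$; and
\item[(iii)] at least one of $f_j^+$ and $g_j^+$ lies outside $\{f_j,0\}$.
\end{enumerate}
Let $i$ be least with $f_i=g_i$. Then $1\leq i\leq m$ and $f_i^+\neq g_i^+$,
so $i$ satisfies (i) and (ii). If it also satisfies (iii), we are done.
Otherwise,
\begin{equation}\label{eq:bad}
\{f_i^+,g_i^+\}=\{f_i,0\}\qquad\text{and}\qquad f_i\neq0.
\end{equation}
Let $j>i$ be least with $f_j=0$. It exists because $f_m=0$. Condition (i)
follows by restricting $f_i=g_i$. Since $f_{j-1}\neq0=f_j$, we have
$f_j^+\neq0$, which gives (iii). Choose an input on which $f=1$, with
$H_{j-1}$ set to $0$ and $X_j=1$, and change its $X_i$-entry to $1$. By
\eqref{eq:bad}, one of $f$ and $g$ is $1$ on the resulting input and the
other is $0$. This gives (ii) and proves the claim.

The rest of the separation argument uses only (i)--(iii) and the fact that
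$H_j$ is closed in both settings. Exchanging $N$ and $N'$ if necessary, we
may assume that $f_j^+\notin\{f_j,0\}$. Let $e$ be $f$ with just $X_j$ set to
$1$. It is a function of $n-2\leq2^{k-1}$ variables, and it is nonzero
because $f_j^+$ is. Put
\[
\theta=\chi_e\wedge\chi_{f_j^+},
\qquad
\psi=\bigl((X_j=0)\causes\neg\theta\bigr).
\]
Here $\chi_e$ uses only variables in $\V\setminus\{X_j\}$, and $\chi_{f_j^+}$
uses only variables in $\V\setminus H_j$. Thus $\psi\in\LC{k+1}$.

No $\varnothing$-variant $K$ of either $N$ or $N'$ satisfies $\theta$.
Indeed, $H_j$ is closed in $K$ with actual values $0$. By (i), the equation
of $Y$ in $K/H_j$ is $f_j$, or is $0$ if $Y$ is frozen. Neither equals
$f_j^+$, so $K\nvDash\chi_{f_j^+}$ by Lemma~\ref{lem:local}.

It follows that AC1 and AC3 hold for $\psi$ in $N$. For AC2, let $K$ be
obtained from $N$ by setting $X_j$ to $1$ and freezing
$\V\setminus\{X_j,Y\}$. Then $K/\{X_j\}=L_e$ and $K/H_j=L_{f_j^+}$, so
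$K\vDash\theta$ by Lemma~\ref{lem:local}. Hence $N\vDash\psi$.

In $N'$, on the other hand, AC2 fails. An $\{X_j\}$-variant that sets $X_j$
to $0$ is also a $\varnothing$-variant, and so falsifies $\theta$. If a
variant $K$ sets $X_j$ to $1$, then the equation of $Y$ in $K/\{X_j\}$ is
either $0$ or $g$ with $X_j$ set to $1$. The first differs from $e$ because
$e\neq0$, and the second differs from $e$ by (ii). So $K\nvDash\chi_e$. Hence
$N'\nvDash\psi$, and the settings are separated.

There are finitely many binary settings on $\V$, so each is singled out by a
formula of $\LC{k+1}$. Every set of settings is then defined by a disjunction
of such formulae, or by a contradiction if it is empty. This applies to the
set defined by any formula of $\LI$ or $\LC{\infty}$. Taking
$k=\lceil\log_2(n-2)\rceil+1$ gives the upper bound on $d_2(n)$.

For the lower bound, let $n\geq3$ and $\kappa=\lfloor\log_\rho n\rfloor\geq1$.
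Then $\ell_{\kappa-1}<q_\kappa\leq\rho^\kappa\leq n$, so
$A_{n-1}^0\equiv_{\kappa-1}A_{n-1}^1$ by Proposition~\ref{prop:lower}. These
settings have $n$ variables, and some non-circular formula separates them by
Proposition~\ref{prop:halve}. That formula has no equivalent of depth less
than $\kappa$.
\end{proof}

\section{Three values, rather than two}

There is only one way to throw a set of binary switches. With a third value
there are several, and they can stand in for one another. This is enough to
force a formula to deal with the switches one at a time.

\begin{theorem}\label{thm:ternary}
For all $r\geq3$ and $n\geq2$, we have $d_r(n)=n-1$. In fact, there are two
lamp settings on $n$ variables that agree on $\LC{n-2}$ and are separated by
a formula of $\LC{n-1}$.
\end{theorem}

\begin{proof}
A non-circular formula of depth $k$ mentions at least $k+1$ variables, so
$d_r(n)\leq n-1$. It suffices to construct the two settings.

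Give a switch value $x$ the weight $\min(x,2)$, and let $w(a)$ be the total
weight of an assignment $a$, taken modulo $3$. For $t\geq0$ and
$s\in\mathbb Z/3\mathbb Z$, let $T_t^s$ be the lamp setting with switches
$X_1,\ldots,X_t$ whose lamp, on input $a$, has value
\[
Y=\begin{cases}
1&\text{if exactly one switch is at rest,}\\
1&\text{if no switch is at rest and $w(a)\neq s$,}\\
0&\text{otherwise.}
\end{cases}
\]

We first show by induction on $k$ that $T_t^s\equiv_kT_t^{s'}$ for all $s,s'$
whenever $t>k$. For $k=0$, at least one switch is actually at rest, so the
actual value of the lamp does not depend on $s$. For $k\geq1$, consider an
assignment $a$ to a set $C$ of switches. If $a$ leaves a switch at rest, the
resulting restriction of $T_t^s$ does not depend on $s$. Otherwise the
restriction is a copy of $T_{t-|C|}^{s-w(a)}$ on the remaining switches. If
$|C|\leq1$, then $t-|C|>k-1$, and all these copies are
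$\equiv_{k-1}$-equivalent by induction. If $|C|\geq2$, then the total weights
$|C|$, $|C|+1$ and $|C|+2$ are all attainable with every switch of $C$
thrown. All three copies then occur, whatever $s$ is. In both cases the
hypothesis of Lemma~\ref{lem:transfer} holds, completing the induction.

Next, for each $t\geq1$, we construct $\theta_t\in\LC{t}$, using only
$X_1,\ldots,X_t,Y$, such that
\[
T_t^s\vDash\theta_t\quad\text{iff}\quad s=0.
\]
The lamp function of $T_1^s$ takes the value $0$ iff $s\neq0$. By
Lemma~\ref{lem:diamond}(b), we can take
$\theta_1=\neg\Diamond_{\{X_1\}}(Y=0)$.

Let $t\geq2$. The actual value of the lamp in $T_t^s$ is $0$. The
$\{X_t\}$-restrictions are $T_{t-1}^{s-1}$, $T_{t-1}^{s-2}$, and the setting
$B$ whose lamp is $1$ iff all its $t-1$ switches are thrown. Put
\[
\gamma_t=\begin{cases}
(Y=1)&\text{if $t=2$,}\\
\Diamond_{\{X_2,\ldots,X_{t-1}\}}(Y=1)&\text{if $t\geq3$.}
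\end{cases}
\]
In the settings under consideration, $\gamma_t$ says that the lamp can be $1$
while $X_1$ is at rest. This is immediate for $t=2$, and follows from
Lemma~\ref{lem:diamond}(c) for $t\geq3$. So $\gamma_t$ holds in $T_{t-1}^0$,
and fails both in $B$ and in the setting stuck at $0$. Define
\[
\theta_t=\neg\Diamond_{\{X_t\}}(\gamma_t\wedge\theta_{t-1})\in\LC{t}.
\]
By Lemma~\ref{lem:diamond}(c) and induction, $\theta_t$ fails in $T_t^s$ iff
$s-1=0$ or $s-2=0$, as required.

The settings $T_{n-1}^0$ and $T_{n-1}^1$ now have the stated properties.
\end{proof}

\begin{remark}
The restriction to binary variables is also necessary for the equivalence
with $\LI$ in Theorem~\ref{thm:binary}. Suppose that a switch $X$ has values
$0,1,2$, and possibly others. Let $f$ and $g$ be the indicator functions of
$X=1$ and $X=2$, ignoring any other switches. If $X\in C$, then $L_f$ and
$L_g$ have the same $C$-restrictions. If $X\notin C$, the restrictions form a
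pair of the same kind. By Lemma~\ref{lem:transfer} and induction on $k$, we
get $L_f\equiv_kL_g$ for every $k$. Consequently, for a set of at least two
variables, each with at least two values, $\LC{\infty}$ is as expressive as
$\LI$ if and only if every variable has exactly two values.
\wbox
\end{remark}

\section{An example from causal security}

In the delegation examples of \cite{SH21}, the depth of a statement follows
the length of a chain of authority. Our results show that depth can be
required even when the policy involves no such chain.

\begin{example}
A document has $t\geq2$ custodians. Let $X_i=1$ mean that custodian $i$
objects to its release, and let $Y=1$ mean that it is withheld. The policy is
that the custodians have a joint veto:
\[
[X_1\gets1,\ldots,X_t\gets1](Y=1).
\]
By Theorem~\ref{thm:binary}, this policy can be expressed, over the binary
settings on these variables, by a non-circular causal formula of depth at
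most $\lceil\log_2(t-1)\rceil+2$. It holds in $A_t^1$ and fails in $A_t^0$,
so it cannot be expressed at any depth below
$\lfloor\log_\rho(t+1)\rfloor$.
\wbox
\end{example}

For a concrete case, take six custodians. We have $h_1\cdots h_6=101011$ and
$\ell_2=6$, so no statement of depth two separates the compliant system
$A_6^1$ from the faulty system $A_6^0$. The following statement of depth
three does:
\[
\Diamond_{\{X_5,X_6\}}\Bigl(Y=0\;\wedge\;
\Diamond_{\{X_2,X_3,X_4\}}\neg\Diamond_{\{X_1\}}(Y=0)\Bigr).
\]
It says that the last two custodians can bring about a release that the
middle three could block in a way the first could not undo. We evaluate it in
$A_6^b$ using Lemma~\ref{lem:diamond}. Since $h_4=0$ and $h_5=h_6=1$, the
last two must both object. The middle three must then make the lamp
constantly $1$ as a function of $X_1$. They can do so iff the word
$bh_1h_2h_3h_4=b1010$ contains $11$, that is, iff $b=1$.

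\section{Conclusions}

The gap between nested and unnested causal statements is the first step of an
infinite strict hierarchy. On $n$ variables with three or more values, every
syntactically possible level is needed. On $n$ binary variables,
$\Theta(\log n)$ levels are necessary and sufficient, and non-circular
statements of that depth are as expressive as the language of interventions.

We have not determined the leading constant in the binary case. Our bounds
place $d_2(n)$ between about $0.786\log_2n$ and $\log_2n$, up to additive
constants. We have also measured only depth, and the formulae constructed in
Theorem~\ref{thm:binary} can be very long. It remains to be seen which
security properties have causal descriptions that are both shallow and short.

\appendix
\section*{Appendix: Repetitions in the word $h$}

We prove \eqref{eq:word}. The words $s_0$ and $s_1$ end in different letters,
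and $s_{j+1}$ ends in the same letter as $s_{j-1}$. Since $h_{q_j}$ is the
last letter of $s_j$, it follows that $h_{q_{k-1}}\neq h_{q_k}$.

The word $h$ begins with $s_{k+1}$, and hence with $s_ks_k$. This gives
$h_{q_k+i}=h_i$ for $1\leq i\leq q_k$.

Finally, $s_ks_{k-1}$ and $s_{k-1}s_k$ agree except in their last two
letters. For $k=1$ they are $101$ and $110$, and the induction step follows
from
\[
s_{k+1}s_k=s_ks_k\,(s_{k-1}s_k),\qquad
s_ks_{k+1}=s_ks_k\,(s_ks_{k-1}).
\]
As $s_{k-1}$ is a prefix of $s_k$, the word $h$ begins with $s_ks_{k-1}$. Its
first $q_{k-1}+q_k-2$ letters therefore agree with those of $s_{k-1}s_k$.
This gives $h_{q_{k-1}+i}=h_i$ for $1\leq i\leq q_k-2$.
\wbox

\end{document}
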